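# Scalarizing a Unified Vector Optimization Problem and Comparing Efficiency with Weak Efficiency: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flores-Bazán, Flores-Bazán and Laengle characterized the approximate solutions of a unified vector optimization problem by means of a nonlinear scalarizing function. The ordering set need not be closed, convex or solid. It must be stable under translation along a fixed ray, and the scalarizing function must be finite at the origin. We prove their theorem from the definitions by one chain of three equivalences, and show that the ray condition cannot be removed. Their criterion for the equality of efficiency and weak efficiency, for convex cones whose closure is not a subspace, is then proved without any scalarization. Finally, their two examples in Lebesgue spaces are computed together, for every real exponent $1\le p<+\infty$.

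**Keywords.** Vector optimization, Nonlinear scalarization, Weak efficiency, Quasi-relative interior.

**AMS Subject Classification:** 90C26, 90C29, 90C48.

## 1 Introduction

A standard way to study a vector optimization problem is to replace it by a family of scalar ones. The passage requires care when the ordering set is not closed or has no interior points, since a scalarizing function may take the same value at a point of that set and at a point outside it. Such sets occur naturally: for $1\le p<+\infty$, the positive cones of $L^p$ and $l^p$ have empty interior, and weak efficiency is then defined through the quasi-relative interior.

Flores-Bazán, Flores-Bazán and Laengle [3] gave a scalarization theorem covering this situation [3, Theorem 4.3], extending a result of Flores-Bazán and Hernández [4] for solid sets. From it they deduced that efficiency and weak efficiency agree exactly when a midpoint condition holds, provided the closure of the ordering cone is not a subspace. That condition goes back to Bonnisseau and Crettez [1], who considered closed free-disposal sets in finite dimension. Intermediate versions are found in [11, Proposition 6.1] and [5].

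This paper has two aims. The first is a simpler proof of the scalarization theorem, with the hypotheses and the conclusion it has in [3]. The proof given there is already short. It quotes a proposition on level sets, and obtains sufficiency by contradiction, computing the scalar value at a dominating point and passing through the exact minimizers. We treat both directions at once, using the fact that a set of approximate minimizers which contains a point also contains every point dominating it. The second aim is to separate the midpoint criterion from scalarization. Here the saving is larger, since the same idea proves the criterion in one paragraph.

The idea has a classical precedent: for a transitive relation, the efficient points of a lower section of a set are efficient in the whole set; see [9] and [13, Lemma 11(e)]. Our comparisons are with the proofs in [3], the only ones we know at this level of generality. We claim no priority for the order argument in the settings of [1, 5, 11].

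Section 2 states the problem. Section 3 proves two facts on quasi-relative interiors, which are not needed for the main theorem. That theorem is proved in Section 4, and the midpoint criterion in Section 5. Section 6 treats the examples, and Section 7 concludes.

## 2 Statement of the Problem

Let $L$ be a real topological vector space, $M$ a nonempty set and $f:M\to L$. Fix $\emptyset\ne S\subseteq L$ and $q\in L\setminus\{0\}$. We write $\mathcal C(S):=L\setminus S$, $\mathbb R_+:=[0,+\infty[$ and $\mathbb R_{++}:=\,]0,+\infty[$. For $\varepsilon\in\mathbb R$, consider the problem

$$\text{find }\bar x\in M\text{ such that}\quad f(x)-f(\bar x)\notin-\varepsilon q+S\quad\forall\,x\in M\setminus\{\bar x\}.\tag{$\mathcal P(\varepsilon q)$}$$

Its solution set is $E_S(\varepsilon q)$, and $E_S:=E_S(0)$. In [3, Section 2] this problem is posed for sets satisfying the ray condition

$$S-\mathbb R_{++}q\subseteq S.\tag{R}$$

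The condition is not repeated in the statement of [3, Theorem 4.3]. We state it explicitly, because the theorem is false without it (Proposition 4.3).

For $g:M\to\mathbb R\cup\{\pm\infty\}$ and $\varepsilon\ge0$, the set of $\varepsilon$-minimizers is

$$E(g,M,\varepsilon):=\{x\in M:\ g(x)\le g(x')+\varepsilon\ \ \forall\,x'\in M\},$$

and $E(g,M):=E(g,M,0)$. The scalarizing function is

$$\xi_{q,S}(y):=\inf\{t\in\mathbb R:\ y\in tq+S\},\qquad\inf\emptyset:=+\infty.$$

To each $\bar x\in M$ we attach the scalar objective $g_{\bar x}:=\xi_{q,f(\bar x)+S}\circ f$, that is,

$$g_{\bar x}(x)=\inf\{t\in\mathbb R:\ f(x)-f(\bar x)\in tq+S\}.\tag{1}$$

This scalarization is associated with Pascoletti and Serafini [10], Gerstewitz and Iwanow [6], and Gerth and Weidner [7]. Its level sets are well understood, even in spaces without topology [8, 12]. We need only the familiar implication (3) below, which is half of an identity in [3, Proposition 4.1(a)] and is verified where it is used.

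## 3 Preliminaries on the Quasi-relative Interior of a Cone

Let $P\subseteq L$ be a convex cone, with $0\in P$. For $y\in P$, put

$$T(y):=\operatorname{cl}\bigcup_{t\ge0}t(P-y)=\operatorname{cl}(P-\mathbb R_+y).$$

Following Borwein and Lewis [2], $\operatorname{qri}P$ is the set of those $y\in P$ for which $T(y)$ is a linear subspace. The next facts are known, and we prove them for completeness.

**Lemma 3.1.** *Let $P$ be a convex cone and $Q:=\operatorname{qri}P$. Then:*

(a) $Q+P\subseteq Q$;

(b) *if $\operatorname{cl}P$ is not a subspace, then $Q\subseteq P\setminus(-P)$.*

*Proof.* (a): The smallest closed subspace containing $P$ is $V:=\operatorname{cl}(P-P)$, and $P\subseteq T(y)\subseteq V$ for all $y\in P$. So a point $y\in P$ lies in $Q$ if and only if $T(y)=V$. For $v,w\in P$ and $t\ge0$ we have $w-ty=(w+tv)-t(y+v)$. Hence $T(y)\subseteq T(y+v)$, which gives the assertion.

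(b): If $y\in Q\cap(-P)$, then $P-\mathbb R_+y=P$, and so $\operatorname{cl}P=T(y)$ is a subspace. □

## 4 The Scalarization Theorem Revisited

The equivalence of (a) and (b) below is [3, Theorem 4.3].

**Theorem 4.1.** *Let $\varepsilon\ge0$ and $\bar x\in M$, and suppose that $r_0:=-\xi_{q,S}(0)$ is finite. Put $A:=E(g_{\bar x},M,\varepsilon)$. If (R) holds, the following are equivalent:*

(a) $\bar x\in E_S((\varepsilon+r_0)q)$;

(b) *$\bar x\in A$, and every $x\in A\setminus\{\bar x\}$ satisfies*

$$f(x)-f(\bar x)\in\big[(\varepsilon-r_0)q+\operatorname{cl}(S-\mathbb R_{++}q)\big]\cap\big[-(\varepsilon+r_0)q+\mathcal C(S)\big].\tag{2}$$

*Without (R), assertion (b) is equivalent to (a) together with $\bar x\in A$.*

*Proof.* Write $g:=g_{\bar x}$, $u(x):=f(x)-f(\bar x)$ and $c:=g(\bar x)-\varepsilon=-(\varepsilon+r_0)$. Assertion (a) says that the set of dominating points

$$D:=\{x\in M\setminus\{\bar x\}:\ u(x)\in cq+S\}$$

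is empty. If $g(x)<t$, then by (1) we have $u(x)-sq\in S$ for some $s<t$. Thus

$$g(x)<t\ \Longrightarrow\ u(x)-tq\in S-\mathbb R_{++}q.\tag{3}$$

We show that

$$\text{(b)}\ \overset{\rm(i)}{\Longleftrightarrow}\ [\bar x\in A,\ A\cap D=\emptyset]\ \overset{\rm(ii)}{\Longleftrightarrow}\ [\bar x\in A,\ D=\emptyset]\ \overset{\rm(iii)}{\Longleftrightarrow}\ D=\emptyset,$$

using (R) only in (iii).

(i): Every $x\in A$ has $g(x)\le g(\bar x)+\varepsilon=\varepsilon-r_0$. Letting $t\downarrow\varepsilon-r_0$ in (3) places $u(x)$ in the first bracket of (2), which therefore imposes nothing. For $x\neq\bar x$, the second bracket says that $x\notin D$.

(ii): On $D$ we have $g\le c\le g(\bar x)$, so $\bar x\in A$ implies $D\subseteq A$.

(iii): By (3) and (R), every $x$ with $g(x)<c$ lies in $D$ (it differs from $\bar x$, as $g(\bar x)\ge c$). So $D=\emptyset$ implies $g\ge c$ on $M$, that is, $\bar x\in A$. □

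**Remark 4.2.** Under (R), the requirement $\bar x\in A$ in (b) may be weakened to $A\ne\emptyset$. Indeed, suppose that $a\in A$ and $A\cap D=\emptyset$. Since $a\notin D$, step (iii) gives $g(a)\ge c$. Then $g\le g(a)$ on $D$, so $D\subseteq A$, and $D$ is empty.

The ray condition is necessary for each choice of $S$, $q$ and $\varepsilon$. The next proposition is the counterpart, for the present problem, of an observation of Weidner on strict sublevel sets [12, Theorem 1(a)].

**Proposition 4.3.** *Let $\varepsilon\ge0$, let $r_0=-\xi_{q,S}(0)$ be finite, and suppose that (R) fails. Then there are a two-point set $M$, a map $f$ and a point $\bar x\in M$ for which (a) of Theorem 4.1 holds and (b) does not.*

*Proof.* Choose $s\in S$ and $\tau>0$ with $s-\tau q\notin S$, and put $c:=-(\varepsilon+r_0)$. Take $M=\{\bar x,x\}$, $f(\bar x)=0$ and $f(x)=s+(c-\tau)q$. Then $f(x)\notin cq+S$, which is (a). However, $g_{\bar x}(x)\le c-\tau<g_{\bar x}(\bar x)-\varepsilon$, so $\bar x\notin A$. □

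The hypotheses of the proposition are met, for instance, by $L=\mathbb R$, $S=\{0\}$ and $q=1$.

We next recover the two theorems of [3] concerning the case $r_0=0$. Part (a) below is [3, Theorem 4.5]. Parts (b) and (c) contain [3, Theorem 4.8], where, besides (R), it is assumed that $\mathbb R_{++}S=S$ and $q\in(-S)\setminus S$. Under those assumptions $0\in tq+S$ for all $t>0$ and for no $t<0$, so indeed $r_0=0$.

**Corollary 4.4.** *Assume (R) and $\xi_{q,S}(0)=0$. Let $\bar x\in M$ and $\varepsilon\ge0$.*

(a) *$\bar x\in E_S(\varepsilon q)$ if and only if $\bar x\in E(g_{\bar x},M,\varepsilon)$ and every other point $x$ of that set satisfies*
$$f(x)-f(\bar x)\in[\varepsilon q+\operatorname{cl}S]\cap[-\varepsilon q+\mathcal C(S)].$$

(b) *If $0\notin S$ and $S+((\operatorname{cl}S)\setminus S)\subseteq S$, then*
$$\bar x\in E_S\iff\bar x\in E(g_{\bar x},M)\subseteq E_S,\qquad\text{and hence}\qquad E_S=\bigcup_{x\in E_S}E(g_x,M).$$

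(c) *One has*
$$\bar x\in E_S(\varepsilon q)\ \Longrightarrow\ \bar x\in E(g_{\bar x},M,\varepsilon)\ \Longrightarrow\ \bar x\in\bigcap_{\delta>\varepsilon}E_S(\delta q),$$
*and the last set is contained in $E_{\operatorname{int}S}(\varepsilon q)$ when $\operatorname{int}S\neq\emptyset$.*

*Proof.* (a): Each $s\in S$ is the limit of $s-tq$ as $t\downarrow0$. Together with (R), this gives $\operatorname{cl}(S-\mathbb R_{++}q)=\operatorname{cl}S$. Now apply Theorem 4.1.

(b): Only the forward implication needs proof. Let $\bar x\in E_S$. By (a), $\bar x\in E(g_{\bar x},M)$, and any other point $x$ of this set has $f(x)-f(\bar x)\in(\operatorname{cl}S)\setminus S$. If $f(x')-f(x)\in S$ for some $x'\in M$, addition gives $f(x')-f(\bar x)\in S$. This is excluded for $x'=\bar x$ by $0\notin S$, and for $x'\ne\bar x$ by $\bar x\in E_S$. Hence $x\in E_S$.

(c): The first implication is part of (a). For the second, $f(x)-f(\bar x)\in-\delta q+S$ with $\delta>\varepsilon$ would give $g_{\bar x}(x)\le-\delta<g_{\bar x}(\bar x)-\varepsilon$. Finally, if $f(x)-f(\bar x)+\varepsilon q\in\operatorname{int}S$, then $f(x)-f(\bar x)+\delta q\in S$ for all $\delta$ close to $\varepsilon$. □

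## 5 Characterizing when Every Weakly Efficient Point is Efficient

Let $\emptyset\ne Y\subseteq L$, let $P$ be a convex cone, and put $Q:=\operatorname{qri}P$. The weakly efficient and the efficient points of $Y$ form the sets

$$E_W(Y,P):=Y\setminus(Y+Q),\qquad E(Y,P):=Y\setminus\big(Y+[P\setminus(-P)]\big).$$

The midpoint condition of [1], in the form used in [3], is the following.

**Assumption (H):** if $y,y'\in E_W(Y,P)$ and $y-y'\in P\setminus(-P)$, then $\frac12(y+y')\in Y+Q$.

The next result is [3, Corollary 5.3]. Its proof uses nothing from Section 4.

**Theorem 5.1.** *Let $P$ be a convex cone whose closure is not a subspace, and let $\emptyset\ne Y\subseteq L$. Then $E_W(Y,P)=E(Y,P)$ if and only if (H) holds.*

*Proof.* By Lemma 3.1(b), $E(Y,P)\subseteq E_W(Y,P)$. If the two sets are equal, no pair satisfies the premise of (H), so (H) holds. If they differ, there are $y\in E_W(Y,P)$ and $y'\in Y$ with $y-y'\in P\setminus(-P)$. Since $y\notin Y+Q$ and $Q+P\subseteq Q$, no point of $y-P$ belongs to $Y+Q$. Both $y'$ and $\frac12(y+y')$ lie in $y-P$. Thus $y'\in E_W(Y,P)$, and the pair $y,y'$ violates (H). □

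**Remark 5.2.** In [3] the criterion is derived from an inclusion for scalar minimizers [3, Theorem 5.2]. That inclusion now becomes a consequence. With $P$ as above, let $q\in Q$ and $S:=(-P)\setminus P$. Then (R) holds: for $s\in S$ and $t>0$ we have $s-tq\in-P$, while $s-tq\in P$ would give $s\in P$. Also $\xi_{q,S}(0)=0$, because $-tq\in S$ exactly when $t>0$.

Under (H), every $\bar y\in E_W(Y,P)$ is efficient. Corollary 4.4(a), with $M=Y$, $f$ the identity and $\varepsilon=0$, then shows that each $y\in E(\xi_{q,\bar y+S},Y)\setminus\{\bar y\}$ satisfies

$$y-\bar y\in(\operatorname{cl}S)\setminus S\subseteq\big[-((\operatorname{cl}P)\setminus P)\big]\cup\big[P\cap(-P)\big].$$

## 6 Applications in $L^p$ and $l^p$

Let $1\le p<+\infty$. Let $L$ be either $l^p$ or $L^p(\Omega)$, with $\Omega\subseteq\mathbb R^n$ nonempty, open and bounded, and let $P$ be its positive cone. Inequalities are understood coordinatewise or almost everywhere. By [2, Examples 3.11],

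$$Q=\operatorname{qri}P=\{v\in L:\ v>0\},$$

which is nonempty. We write $z^\pm:=\max\{\pm z,0\}$.

The sets below were computed in [3, Examples 6.2 and 7.1] for integers $p\ge2$, with the help of binomial expansions. Working with negative parts shortens the computation and removes that restriction.

**Proposition 6.1.** *Let $Y_1$ be the closed unit ball of $L$, $Y:=Y_1+P$ and $N:=\{z\in L:\ z\le0,\ \|z\|_p=1\}$. Then*

$$E_W(Y,P)=\{z\in L:\ \|z^-\|_p=1\},\qquad E_W(Y_1,P)=E(Y_1,P)=E(Y,P)=N.$$

*Proof.* We always have $z\ge-z^-$, and $z\ge y$ implies $z^-\le y^-\le|y|$. Hence $Y=\{z:\|z^-\|_p\le1\}$. We claim that

$$Y_1+Q=Y+Q=\{z\in L:\ \|z^-\|_p<1\}.\tag{4}$$

The first equality follows from Lemma 3.1(a). If $z=y+v$ with $y\in Y$ and $v\in Q$, then $z^-\le y^-$, with strict inequality wherever $y^->0$. So either $z^-=0$ or $\|z^-\|_p<\|y^-\|_p\le1$. Conversely, let $\|z^-\|_p<1$ and $v\in Q$. Since $(z-tv)^-\le z^-+tv$, we have $z-tv\in Y$ for small $t>0$. This proves (4).

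The formula for $E_W(Y,P)$ is immediate from (4). Since $\|z\|_p^p=\|z^+\|_p^p+\|z^-\|_p^p$, we also get

$$E_W(Y_1,P)=\{z:\ \|z\|_p\le1\le\|z^-\|_p\}=N.$$

Let $z\in N$ and $y\in Y$ with $y\le z$. Then $y^-=-y\ge-z\ge0$ and $\|y^-\|_p\le\|z\|_p$, so $y=z$. Thus $N\subseteq E(Y,P)$. Next, if $z\in E(Y,P)$, then $-z^-\in Y_1\subseteq Y$ and $-z^-\le z$ force $z=-z^-\in Y_1$. Therefore

$$N\subseteq E(Y,P)\subseteq E(Y_1,P)\subseteq E_W(Y_1,P)=N.\qquad\square$$

## 7 Conclusions

Under the ray condition and the finiteness of $\xi_{q,S}(0)$, the scalarization theorem of [3] reduces to a comparison of two sets, the approximate minimizers and the dominating points. The closure requirement in its statement holds automatically. The ray condition enters at one step, where it is indispensable. For convex cones whose closure is not a subspace, the midpoint criterion needs only the inclusions $Q+P\subseteq Q\subseteq P\setminus(-P)$, and so does not depend on the scalarization from which it was derived in [3].
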